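\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\graph}{\mathbf{G}}
\newcommand{\sch}{\mathbf{S}}
\newcommand{\Labels}{\mathbf{L}}
\newcommand{\ddef}{\mathbf{def}}
\newcommand{\IRI}{\mathsf{IRI}}
\newcommand{\Props}{\mathsf{Props}}
\newcommand{\AND}{\mathbin{\mathsf{AND}}}
\newcommand{\OR}{\mathbin{\mathsf{OR}}}
\newcommand{\NOT}{\mathop{\mathsf{NOT}}}
\newcommand{\Typing}{\mathit{Typing}}
\newcommand{\Sure}{\mathit{Sure}}
\newcommand{\Poss}{\mathit{Poss}}
\newcommand{\Any}{\mathsf{Any}}
\newcommand{\Ok}{\mathsf{Ok}}
\newcommand{\On}{\mathsf{On}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Stands}{\mathsf{Stands}}
\newcommand{\lev}{\mathit{lev}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\val}{\mathit{val}}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\Mv}{\mathit{Move}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Safe}{\mathit{Safe}}
\newcommand{\Reach}{\mathit{Reach}}
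\newcommand{\nd}[1]{\langle #1\rangle}
\newcommand{\lift}{\rho^{\uparrow}}

\begin{document}

\title{The Price of Stratified Negation\\ in Shapes Schemas for RDF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Shapes schemas, the formal core of ShEx, have a two-valued semantics when
recursion and negation are stratified. We study what this restriction costs. We
compare stratified schemas with \emph{total} schemas, those whose well-founded
semantics leaves nothing undefined on any finite RDF graph.

Without inverse properties, every total schema with $n$ shape labels can be
expressed by a stratified schema with at most $2\cdot 24^n+4$ strata, and
$2^{n-3}-2$ strata can be necessary. With inverse properties, stratification
loses expressive power. We give a total schema with nine labels, using one named
node and one at-most-one constraint, that no stratified schema expresses, even
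with inverse properties. Moreover, it is undecidable whether a total schema with
inverse properties can be expressed by a stratified one. When it can, the number
of strata needed has no computable bound.
\end{abstract}

\section{Introduction}

A validator for RDF is expected to say, for a given node and a given shape,
whether the node has the shape. When shapes refer to each other through
negation, there may be no coherent answer. Boneva, Labra Gayo and
Prud'hommeaux~\cite{BLP} avoid this in ShEx by requiring negation to be
stratified, and prove that each graph then has a canonical maximal typing. They
set the well-founded semantics aside, partly because it may answer
\emph{undefined}. They also leave out inverse properties, to which their proofs
extend directly.

Stratification is sufficient for a definite answer, but it is not necessary. The
furthest that their soundness theorem can be extended within the well-founded
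semantics is to the schemas for which \emph{undefined} never occurs. We call these
schemas \emph{total}. They include the stratified schemas, on which the two
semantics agree. We ask whether the extension lets one say anything new. The
answer turns out to depend on inverse properties.

\paragraph{Contributions.}
We call the schemas of~\cite{BLP} \emph{one-way}, and their extension with
inverse properties \emph{two-way} (Sect.~\ref{sec:schemas}). We construct finite
graphs on which a stratified schema, even a two-way one, can evaluate only one
more level of nested negation for each stratum it has (Sect.~\ref{sec:towers}).
From this we obtain three lower bounds (Sect.~\ref{sec:lower}).
\begin{itemize}
\item Some total one-way schemas with $n$ labels need $2^{n-3}-2$ strata, however
large the stratified schema is (Theorem~\ref{thm:exp}).
\item A total two-way schema with nine labels is not expressed by any stratified
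schema (Theorem~\ref{thm:sep}).
\item For total two-way schemas, expressibility by a stratified schema is
undecidable, and the number of strata has no computable bound
(Theorem~\ref{thm:undec}).
\end{itemize}
We then show that every total one-way schema can be stratified with $2^{O(n)}$
strata (Sect.~\ref{sec:upper}, Theorem~\ref{thm:upper}). So the first bound is
optimal up to the base of the exponential, and the other two cannot be obtained
without inverse properties.

\paragraph{Related Work.}
Well-founded semantics~\cite{VG} has been defined for \textsc{shacl}
in~\cite{BJ,OS}. Ahmetaj et al.~\cite{Common} identify a stratified core of ShEx
and \textsc{shacl} with the alternation-free $\mu$-calculus with nominals, and
relate its minimal and maximal semantics by duality. Closest to our question,
Oudshoorn, Ortiz and \v{S}imkus~\cite{OOS} translate well-founded \textsc{shacl}
into the hybrid $\mu$-calculus and give a shape that is not alternation-free.
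That shape is undefined on some graphs (their Examples~2 and~3). Our separation
uses a schema that is never undefined, and holds against stratified schemas with
inverse properties and all the counting power of triple expressions.

For Datalog, total well-founded programs are more expressive than stratified
ones, by results of Kolaitis~\cite{Kol} and of Flum, Kubierschky and
Lud\"ascher~\cite{FKL}. That argument does not carry over. Shapes are unary, and
they can recurse through universal quantifiers, so stratified shapes already
evaluate the game trees used in~\cite{Kol}.

For modal fixpoint logic the known result points the other way. Rabin~\cite{Rabin}
proved that a tree language is weakly definable if both it and its complement are
B\"uchi recognizable, and Kupferman and Vardi~\cite{KV} proved the analogue for
the $\mu$-calculus. Theorem~\ref{thm:upper} adapts Rabin's argument, together with
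the breakpoint construction of Miyano and Hayashi~\cite{MH}. What we add there is
the treatment of triple expressions, finite graphs and named nodes.
Theorem~\ref{thm:sep} shows that this collapse fails once inverse properties are
added.

Strata correspond to the levels of the hierarchy of weak automata, which is strict
on infinite trees~\cite{Mos}. We need strictness on finite graphs, against schemas
that count incoming triples and have access to the level of each node, and we
prove it directly. Finally, Bonatti and Peron~\cite{BP} combined inverses,
nominals, counting and recursion to force a rigid structure and prove
satisfiability undecidable. We use the same combination to force totality.

\paragraph{Introductory Example.}
Consider a graph of court rulings with two properties: $a$, for ``applies the
precedent'', and $d$, for ``is defeated by''. A ruling stands if all the
precedents it applies stand, and it is not defeated by a ruling that stands:
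\[
\Stands\ \to\ \forall a.\Stands\ \AND\ \NOT\exists d.\Stands .
\]
Take the triples $(r_1,a,r_2)$, $(r_2,a,r_1)$, $(r_2,d,r_3)$ and $(r_3,d,r_4)$.
Then $r_4$ stands and $r_3$ does not. The rulings $r_1$ and $r_2$ support each
other, so they stand under the maximal reading of recursion used by ShEx.

This schema is not stratified. It is not total either, since a ruling might defeat
itself. Suppose however that the courts are linearly ordered, that a ruling applies
only precedents of the same or a higher court, and that it is defeated only in a
strictly higher court. Then the answer is always defined. We will see that a
stratified two-way schema can check such a discipline. Adding the check to
$\Stands$ gives the schema of Theorem~\ref{thm:sep}.

\paragraph{The RDF Graph Model.}
We fix disjoint infinite sets of \textsc{iri}s, literals and blank nodes. A
\emph{graph} is a finite set of triples $(u,p,w)$ in which $p$ is an \textsc{iri}
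and $u$ is not a literal. Its \emph{nodes} are its subjects and objects. The triple
$(u,p,w)$ gives $u$ the \emph{outgoing arc} $(p,w)$, and gives $w$ the
\emph{incoming arc} $(p^-,u)$.

\section{Stratified and Total Shapes Schemas}
\label{sec:schemas}

\subsection{Syntax and Stratified Semantics}

We recall the definitions of~\cite{BLP}. A schema $\sch=(\Labels,\ddef)$ gives each
label $L$ of a finite set $\Labels$ a shape expression $\ddef(L)$, and we write
$L\to\ddef(L)$. A \emph{shape expression} is a Boolean combination of value
descriptions and triple expressions. We always push $\NOT$ down to these atoms. A
\emph{value description} is a set of possible nodes that contains either all blank
nodes or none. \emph{Triple expressions} are given by
\[
E\ ::=\ \mathsf{EMPTY}\ \big|\ \Pi@L\ \big|\ (E\mid E)\ \big|\ (E;E)\ \big|\
E[\mathit{min};\mathit{max}],
\]
where $\Pi\subseteq\Props$. For a \emph{one-way} schema, $\Props=\IRI$ and the arcs
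of a node are its outgoing arcs. For a \emph{two-way} schema, $\Props$ also contains
every $p^-$, and the arcs of a node include the incoming ones.

A \emph{typing} $\tau$ is a set of associations $(u,L)$ of a node and a label, and
$\tau(u)$ is the set of labels of $u$. The empty set of arcs matches
$\mathsf{EMPTY}$. The set $\{(p,w)\}$ matches $\Pi@L$ if $p\in\Pi$ and
$L\in\tau(w)$. A set matches $E_1\mid E_2$ if it matches $E_1$ or $E_2$. It matches
$E_1;E_2$ if it is a disjoint union of sets matching $E_1$ and $E_2$, and
$E[\mathit{min};\mathit{max}]$ if it is a disjoint union of between $\mathit{min}$
and $\mathit{max}$ sets matching $E$, where $\mathit{max}=*$ means no upper bound. A
node satisfies a value description if it belongs to it, and a triple expression if
its set of arcs matches it. This defines $\tau,u\vdash S$ for shape expressions $S$.

Thus satisfaction depends only on the value descriptions that contain $u$ and on the
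multiset of pairs $(p,\tau(w))$ over the arcs $(p,w)$ of $u$. Matching is preserved
when the label set attached to an arc is enlarged.

A typing is \emph{correct} if $\tau,u\vdash\ddef(L)$ for all $(u,L)\in\tau$. A schema
is \emph{stratified with $k$ strata} if its labels can be placed on strata
$1,\dots,k$ so that a definition on stratum $j$ mentions only strata $\le j$, and
under $\NOT$ only strata $<j$. Its semantics $\tau=\Typing(\graph,\sch)$ is obtained
by taking, for one stratum after another, the greatest correct extension of the
typing built so far. For both kinds of schema it has the following properties.
\begin{description}
\item[(T1)] $(u,L)\in\tau$ if and only if $\tau,u\vdash\ddef(L)$.
\item[(T2)] A correct typing that uses only strata $\le j$, and agrees with $\tau$ on
the strata $<j$, is included in $\tau$.
\end{description}

Our examples contain the label $\Any\to\Props@\Any[0;*]$, which every node has. We
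omit the braces of singleton property sets, and abbreviate
\begin{align*}
\exists\Pi.L &\ :=\ \Pi@L\ ;\ \Props@\Any[0;*],\\
\forall\Pi.L &\ :=\ \Pi@L[0;*]\ ;\ (\Props\smallsetminus\Pi)@\Any[0;*],\\
{\le}1\,\Pi &\ :=\ \Pi@\Any[0;1]\ ;\ (\Props\smallsetminus\Pi)@\Any[0;*].
\end{align*}

\subsection{Total Schemas}

We use Van Gelder's alternating fixpoint~\cite{VG}, dualized so that positive
recursion has its maximal solution. Fix a graph and an arbitrary schema. For typings
$P$ and $Q$, let $F(P,Q)$ be the set of $(u,L)$ such that $u$ satisfies $\ddef(L)$ when
non-negated triple expressions are matched using $P$, and negated ones using $Q$. Then
$F$ is monotone in $P$ and antitone in $Q$.

Let $\Gamma(Q)$ be the greatest fixed point of $F(\cdot,Q)$. As $\Gamma$ is antitone,
$\Gamma\circ\Gamma$ has a least fixed point $\Sure$ and a greatest fixed point $\Poss$,
and
\[
\Sure\subseteq\Poss,\qquad \Gamma(\Sure)=\Poss,\qquad \Gamma(\Poss)=\Sure .
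\]
The associations in $\Poss\smallsetminus\Sure$ are \emph{undefined}. Both typings can
be computed by iteration, with a number of satisfaction tests polynomial in the
numbers of nodes and labels.

\begin{definition}[total schema, expressing a schema]
A schema $\sch$ is \emph{total} if $\Sure=\Poss$ on every graph. A stratified schema
$\sch'$ \emph{expresses} a label $L$ of $\sch$ if it has a label $L'$ such that, for
every graph $\graph$ and node $u$, we have $(u,L)\in\Sure$ if and only if
$(u,L')\in\Typing(\graph,\sch')$. It expresses $\sch$ if it expresses all labels of
$\sch$.
\end{definition}

\begin{proposition}
\label{prop:conservative}
Suppose that a set of labels of $\sch$ is closed under references and forms a
stratified schema $\sch_0$. On these labels, both $\Sure$ and $\Poss$ coincide with
$\tau=\Typing(\graph,\sch_0)$. In particular, stratified schemas are total.
\end{proposition}
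\begin{proof}
Assume the claim for the strata below $j$. The restriction of $\Gamma(Q)$ to the strata
$\le j$ depends only on the restriction of $Q$ to the strata $<j$. Hence
$\Gamma(\Sure)$, $\Gamma(\Poss)$ and $\Gamma(\tau)$ have the same restriction $\sigma$
to the strata $\le j$. This $\sigma$ agrees with $\tau$ below $j$, so it is correct, and
$\sigma\subseteq\tau$ by (T2). Conversely, $\tau\subseteq F(\tau,\tau)$ gives
$\tau\subseteq\Gamma(\tau)$. \qed
\end{proof}

\section{Graphs That Require Many Strata}
\label{sec:towers}

Consider an $a$-cycle of rulings, each with one $d$-triple. If none of these triples
leads to a standing ruling, the whole cycle stands. If just one does, no node of the
cycle stands. The two cases look alike far from the exceptional triple, and we want to
nest this situation many times.

The difficulty is that a two-way schema can learn about a node by counting the nodes
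that point to it. We prevent this by building a cycle for \emph{every} ordered pair of
nodes of the previous level, including pairs of equal nodes.

\begin{definition}[tower]
Let $K\ge2$ and $N\ge3$. Take disjoint sets of blank nodes
\[
V_0=\{z\},\qquad V_1=\{x_1,y_1\},\qquad
V_{i+1}=\{\nd{x,y,s}\mid x,y\in V_i,\ s\in\mathbb{Z}_N\}\quad(1\le i<K),
\]
called \emph{core} nodes. Take the triple $(x_1,d,z)$. Give each $\nd{x,y,s}$ an
$a$-triple to $\nd{x,y,s+1}$, and a $d$-triple to $y$ if $s=0$ and to $x$ otherwise.

A \emph{$(K,N)$-tower} is any graph obtained from this one by adding \emph{extra}
nodes, arbitrary triples between extra nodes, and triples from core nodes to extra
nodes. The latter may not use $a$ or $d$, and all nodes of the same $V_i$ must have the
same arcs to extra nodes.
\end{definition}

By induction on the level, say that a core node \emph{stands} if no path labelled
$a^*d$ leads from it to a node that stands. So $z$ and $y_1$ stand, $x_1$ does not, and
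$\nd{x,y,s}$ stands exactly when neither $x$ nor $y$ does.

For the rest of this section, fix a stratified schema $\sch'$, one-way or two-way, with
$k$ strata and $m\ge1$ labels. Fix a $(K,N)$-tower $\graph$ with $N=4^m+1$, and let
$\tau=\Typing(\graph,\sch')$.

Write $u\preceq_j v$ if $u$ and $v$ have the same labels on the strata $<j$, and every
label of $u$ on stratum $j$ is a label of $v$. Write $u\equiv_j v$ if they have the same
labels on all strata $\le j$. Stratum $0$ and the strata above $k$ are empty, so
$\preceq_0$ and $\equiv_0$ relate all nodes.

\subsection{Transferring Labels}

Given a relation $R$ on nodes, two sets of arcs are \emph{$R$-matched} if some bijection
from the first to the second sends each $(p,w)$ to an arc $(p,w')$ with $w\mathrel{R}w'$.

\begin{lemma}
\label{lem:sim}
Let $j\ge1$ and $R\subseteq{\equiv_{j-1}}$. Suppose that for every $(u,v)\in R$ with
$u\not\preceq_j v$, the node $v$ is blank and there is a blank node $u^*$ such that
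$\tau(u^*)=\tau(u)$ and the arcs of $u^*$ and $v$ are $R$-matched. Then
$R\subseteq{\preceq_j}$.
\end{lemma}
\begin{proof}
Let $\sigma$ consist of the restriction of $\tau$ to the strata $\le j$, together with
all $(v,L)$ such that $L$ is on stratum $j$ and $L\in\tau(u)$ for some $u\mathrel{R}v$.
By (T2) it suffices to show that $\sigma$ is correct.

Definitions on the strata $\le j$ do not negate labels of stratum $j$, so the
associations taken from $\tau$ remain satisfied. Any other $(v,L)\in\sigma$ comes from a
pair $(u,v)\in R$ with $u\not\preceq_j v$, and then $\tau,u^*\vdash\ddef(L)$. For matched
arcs $(p,w)$ and $(p,w')$, the set $\sigma(w')$ agrees with $\tau(w)$ below stratum $j$
and includes it on stratum $j$. As $u^*$ and $v$ are both blank,
$\sigma,v\vdash\ddef(L)$. \qed
\end{proof}

Let $\rho$ be a reflexive relation on $V_i$, with $i\ge1$. Its \emph{lifting} $\lift$ is
$\rho$ on $V_i$, and the identity on lower levels and on extra nodes. On higher levels it
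relates $\nd{x,y,s}$ to $\nd{x',y',s}$ whenever $x\mathrel{\lift}x'$ and
$y\mathrel{\lift}y'$. It is reflexive, and has two further properties.
\begin{description}
\item[(L1)] If $u\mathrel{\lift}v$ on a level $\ge i$, then the $d^-$-arcs of $u$ and $v$
are $\lift$-matched, and so are their arcs to extra nodes.
\item[(L2)] If $u\mathrel{\lift}v$ on a level $>i$, then all arcs of $u$ and $v$ are
$\lift$-matched.
\end{description}
For (L1), send $\nd{u,y,s}$ to $\nd{v,y,s}$ when $s\ne0$, send $\nd{x,u,0}$ to
$\nd{x,v,0}$, and fix the extra nodes. For (L2), the remaining arcs are one arc for each
of $a$, $a^-$ and $d$, and their endpoints are related by the definition of $\lift$. If
$\sch'$ is one-way, the incoming arcs are simply ignored.

\begin{lemma}
\label{lem:lift}
Let $j\ge0$. If $\rho\subseteq{\preceq_j}$ then $\lift\subseteq{\preceq_j}$, and if
$\rho\subseteq{\equiv_j}$ then $\lift\subseteq{\equiv_j}$.
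\end{lemma}
\begin{proof}
The second statement follows from the first, applied to $\rho$ and to its converse. We
prove the first by induction on $j$, the case $j=0$ being trivial. If $j\ge1$ and
$\rho\subseteq{\preceq_j}$, then $\rho\subseteq{\equiv_{j-1}}$, so
$\lift\subseteq{\equiv_{j-1}}$ by induction. A pair of $\lift$ outside $\preceq_j$ must
lie above level $i$. By (L2), Lemma~\ref{lem:sim} applies with $u^*=u$. \qed
\end{proof}

\subsection{One Level Costs One Stratum}

\begin{lemma}
\label{lem:step}
Let $1\le i<K$ and $j\ge0$, and let $x,y\in V_i$ satisfy $x\preceq_j y$. Then
$\nd{x,y,s}\preceq_{j+1}\nd{x,x,0}$ for some $s$.
\end{lemma}
\begin{proof}
Write $u_s=\nd{x,y,s}$ and $v_s=\nd{x,x,s}$. The permutation that rotates the cycle of the
$v_s$ extends coordinatewise to the higher levels. Together with the identity on all other
nodes, it gives an automorphism of $\graph$ that moves only blank nodes. So all the $v_s$
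have the same labels.

There are $4^m$ pairs of label sets. Hence there are $0\le s_0<s_1<N$ with
$\tau(u_{s_0})=\tau(u_{s_1})$ and $\tau(u_{s_0+1})=\tau(u_{s_1+1})$. Let
$I=\{s_0+1,\dots,s_1\}$ and
\[
U=\{u\in V_{i+1}\mid \tau(u)=\tau(u_r)\text{ for some }r\in I\}.
\]
For $r\in I$, the $d$-arc of $u_r$ leads to $x$, and both $u_{r-1}$ and $u_{r+1}$ are in
$U$. Let $\rho$ be the union of the identity on $V_{i+1}$ and
$U\times\{v_0,\dots,v_{N-1}\}$. We claim that for every $l\ge1$,
\begin{equation}
\label{eq:claim}
\rho\subseteq{\equiv_{l-1}}\quad\text{implies}\quad\rho\subseteq{\preceq_l}.
\end{equation}
Under the hypothesis, Lemma~\ref{lem:lift} gives $\lift\subseteq{\equiv_{l-1}}$, and we
apply Lemma~\ref{lem:sim} to $\lift$. Pairs above level $i+1$ are handled by (L2). For a
pair $(u,v_s)$ with $u\in U$, choose $u^*=u_r$ with $r\in I$ and $\tau(u_r)=\tau(u)$. The
$a$- and $a^-$-arcs of $u_r$ lead into $U$, and those of $v_s$ lead to $v_{s\pm1}$. Both
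$d$-arcs lead to $x$. The other arcs are matched by (L1), since $u_r\mathrel{\rho}v_s$.
This proves~\eqref{eq:claim}.

Now apply Lemma~\ref{lem:lift} to the identity on $V_i$ extended with the pair $(x,y)$. It
gives $v_r\preceq_j u_r$ for all $r$. Therefore $v_s\preceq_j u$ for all $s$ and all
$u\in U$. If $j\ge1$, this implies $\rho\subseteq{\equiv_{j-1}}$, and~\eqref{eq:claim}
gives the opposite comparison $u\preceq_j v_s$. So $\rho\subseteq{\equiv_j}$, which also
holds trivially if $j=0$. Applying~\eqref{eq:claim} with $l=j+1$ gives
$u_r\preceq_{j+1}v_0$ for every $r\in I$. \qed
\end{proof}

\begin{proposition}
\label{prop:tower}
If $K\ge k+2$, then two nodes of $V_{k+2}$ have the same labels in $\tau$, although exactly
one of them stands.
\end{proposition}
\begin{proof}
We construct $x_i,y_i\in V_i$ such that $y_i$ stands, $x_i$ does not, and
$x_i\preceq_{i-1}y_i$. The nodes $x_1,y_1$ qualify. Given $x_i$ and $y_i$, take $s$ from
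Lemma~\ref{lem:step}, and put $x_{i+1}=\nd{x_i,y_i,s}$ and $y_{i+1}=\nd{x_i,x_i,0}$.
Finally, $x_{k+2}\preceq_{k+1}y_{k+2}$ says that these nodes agree on all $k$ strata. \qed
\end{proof}

\section{Lower Bounds for Stratification}
\label{sec:lower}

We now make the introductory example total. We do so with a stratified test that rules out
cycles through $d$ but accepts high towers.

\begin{definition}[guard]
A \emph{guard} is a stratified schema with the label $\Any$ and a label $\Ok$, such that
the following holds in every graph. The set of nodes with label $\Ok$ is closed under $a$-
and $d$-successors, and has a \emph{height} function $h$ to $\mathbb{N}$ that does not
increase along $a$-triples and strictly decreases along $d$-triples. The \emph{completion}
of the guard adds the label
\[
\Stands\ \to\ \ddef(\Ok)\ \AND\ \forall a.\Stands\ \AND\ \NOT\exists d.\Stands .
\]
The guard \emph{accepts height} $K\ge2$ if for every $N\ge3$ there is a $(K,N)$-tower whose
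core nodes all have label $\Ok$.
\end{definition}

\begin{lemma}
\label{lem:guard}
Let $\sch$ be the completion of a guard.
\begin{enumerate}
\item $\sch$ is total.
\item If the guard accepts height $K$, then every stratified schema that expresses
$\Stands$, one-way or two-way, has at least $K-1$ strata.
\item If the heights can be bounded by one number $H$ in all graphs, then some stratified
schema expresses $\sch$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By Prop.~\ref{prop:conservative}, $\Sure$ and $\Poss$ agree with the stratified
semantics on the labels of the guard. Let $Q$ be $\Sure$ or $\Poss$. Then
$(u,\Stands)\in\Gamma(Q)$ if and only if $u$ has label $\Ok$ and no path $a^*d$ leads from
$u$ to a node $w$ with $(w,\Stands)\in Q$. The endpoints of such paths have label $\Ok$ and
smaller height. By induction on the height, $\Gamma(\Sure)$ and $\Gamma(\Poss)$ agree at
every node.

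(2) By this description, in a tower whose core nodes all have label $\Ok$, a core node has
label $\Stands$ exactly when it stands. So Prop.~\ref{prop:tower} excludes $k\le K-2$
strata.

(3) Extend the guard with $W_0\to\ddef(\Ok)$ and, for $0\le i<H$,
\[
W_{i+1}\ \to\ \ddef(\Ok)\ \AND\ \forall a.W_{i+1}\ \AND\ \NOT\exists d.W_i .
\]
This schema is stratified. Neither $W_i$ nor $\Stands$ holds outside $\Ok$, and by induction
they agree on the nodes of height at most $i$. So $W_H$ expresses $\Stands$. \qed
\end{proof}

\subsection{Exponentially Many Strata}

\begin{theorem}
\label{thm:exp}
For every $n\ge5$ there is a total one-way schema with $n$ labels and $O(n^2)$ triple
patterns such that every stratified schema expressing it, one-way or two-way, has at least
$2^{n-3}-2$ strata.
\end{theorem}
\begin{proof}
We write heights in binary. Let $m=n-3$, let $r$ and $s$ range over $\{0,\dots,m-1\}$, and
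take new properties $b_r$. For $p\in\{a,d\}$, let $\mathit{le}_r(p)$ abbreviate
$\exists b_r.\Any\OR\NOT\exists p.B_r$. The guard consists of $\Any$, the labels
$B_r\to\exists b_r.\Any$, and
\begin{align*}
\Ok\ \to\ {}&\forall\{a,d\}.\Ok\ \AND\ \bigwedge_r \mathit{le}_r(a)\ \AND{}\\
&\Big(\NOT\exists d.\Any\ \OR\ \bigvee_r\big(\exists b_r.\Any\AND\NOT\exists d.B_r
\AND\bigwedge_{s>r}\mathit{le}_s(d)\big)\Big).
\end{align*}
It is stratified. Let $h(u)$ be the sum of $2^r$ over all $r$ such that $u$ has a
$b_r$-arc. The expression $\mathit{le}_r(p)$ says that bit $r$ does not increase along any
$p$-triple from the node. So $h$ does not increase along the $a$-triples of a node with label
$\Ok$. Along its $d$-triples, some bit drops and no higher bit increases. Thus $h$ is a height
function.

Let $K=2^m-1$. Take one extra node $o$, and add $(u,b_r,o)$ whenever $u\in V_i$ and bit $r$ of
$i$ is $1$. In this tower all core nodes have label $\Ok$. The completion has $m+3$ labels,
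and Lemma~\ref{lem:guard} concludes. \qed
\end{proof}

\subsection{A Total Schema That Cannot Be Stratified}

With inverse properties, heights can be stored in the graph itself. The courts of the
introductory example form a $\nxt$-path that starts at a fixed \textsc{iri} $o$, and each
ruling points to its court by the property $\lev$. A schema has no direct means of comparing
two courts. We arrange for a wrong comparison to close a cycle, which recursion can detect.

\begin{theorem}
\label{thm:sep}
There is a total two-way schema with nine labels that is not expressed by any stratified
schema, one-way or two-way.
\end{theorem}
\begin{proof}
The schema is the completion of $\Any$ and the seven labels below.
\begin{align*}
\On\ &\to\ {\le}1\,\nxt\ \AND\ (\{o\}\OR\exists\nxt^-.\On)\\
\Inf\ &\to\ \exists\nxt^-.\Inf\ \OR\ \exists\lev^-.I_1\\
I_1\ &\to\ \exists a.I_2\ \OR\ \exists d.I_3\\
I_2\ &\to\ \exists\lev.I_4\\
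I_3\ &\to\ \exists\lev.\Inf\\
I_4\ &\to\ \exists\nxt^-.\Inf\\
\Ok\ &\to\ \exists\lev.\On\ \AND\ \NOT\exists\lev.\Inf\ \AND\ \forall\{a,d\}.\Ok
\end{align*}
These are stratified, with $\Ok$ alone on the second stratum. We show that they form a guard.
Write $c\leadsto c'$ if some path of arcs from $c$ to $c'$ spells one of the words
\[
\nxt^-,\qquad \lev^-\,a\ \lev\ \nxt^-,\qquad \lev^-\,d\ \lev .
\]
Since recursion has its maximal solution, a node has label $\Inf$ exactly when an infinite
$\leadsto$-sequence starts from it.

Call \emph{ruler} the set of nodes that have label $\On$ but not $\Inf$. A ruler node other
than $o$ has a $\nxt$-predecessor with label $\On$. This predecessor does not have label
$\Inf$, so it is in the ruler too. Going to predecessors cannot continue forever, so it ends at
$o$. Every ruler node is therefore reached from $o$ by a $\nxt$-path within the ruler. Ruler
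nodes have at most one $\nxt$-successor. Hence the ruler, if not empty, can be listed without
repetition as $c_0=o,c_1,\dots,c_\ell$, with triples $(c_i,\nxt,c_{i+1})$. Moreover,
\begin{equation}
\label{eq:ruler}
c_i\leadsto c_j\quad\text{implies}\quad j<i .
\end{equation}
Otherwise $c_i\leadsto c_j\leadsto c_{j-1}\leadsto\cdots\leadsto c_i$ would be a cycle, and
$c_i$ would have label $\Inf$.

Every node $u$ with label $\Ok$ has a $\lev$-arc to some $c_i$. Choose one and put $h(u)=i$.
An $a$- or $d$-successor $v$ of $u$ also has label $\Ok$. For a triple $(u,d,v)$ we have
$c_{h(u)}\leadsto c_{h(v)}$, so $h(v)<h(u)$ by~\eqref{eq:ruler}. For a triple $(u,a,v)$, either
$h(v)=0$ or $c_{h(u)}\leadsto c_{h(v)-1}$, and in both cases $h(v)\le h(u)$. So we have a guard.

Given $K$, take the extra nodes $c_0=o,c_1,\dots,c_K$, the triples $(c_i,\nxt,c_{i+1})$, and the
triples $(u,\lev,c_i)$ for $u\in V_i$. In this tower every $\leadsto$-step from $c_i$ leads to
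$c_{i-1}$. So the $c_i$ form the ruler, and all core nodes have label $\Ok$. The guard accepts
every height, and Lemma~\ref{lem:guard} concludes. \qed
\end{proof}

\subsection{Undecidability}

\begin{theorem}
\label{thm:undec}
No algorithm decides, given a total two-way schema, whether some stratified schema expresses it.
Among the total two-way schemas that are so expressed, the least number of strata is not bounded
by any computable function of the size of the schema.
\end{theorem}
\begin{proof}
Let $M$ be a deterministic two-counter machine, started with both counters at zero. Each
transition has a source state and a target state. For each counter $g\in\{1,2\}$, it requires the
counter to be zero or requires it to be positive, and adds to it some $\delta\in\{-1,0,1\}$,
never making it negative. Let $T\le\infty$ be the number of steps that $M$ performs. Whether $T$
is finite is undecidable~\cite{Minsky}.

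We modify the guard of Theorem~\ref{thm:sep} so that the ruler has to spell the run of $M$. Take
new properties $\val_1$ and $\val_2$, and one new property $e$ for each transition $e$. A
$\val_g$-arc to $c_v$ will mean that counter $g$ has value $v$.

First, for every transition $e$ and counter $g$, where $e$ adds $\delta$ to $g$, we add two words
to the definition of $\leadsto$:
\[
\val_g^-\ [e]\ \nxt\ \val_g\ (\nxt^-)^{1+\delta},\qquad
\val_g^-\ \nxt^-\ [e]\ \val_g\ (\nxt^-)^{1-\delta}.
\]
Here $[e]$ tests that the current node has an $e$-arc. As before, $\Inf$ is defined without
negation, using one auxiliary label for each position in a word.

Second, we add the following conjuncts to $\ddef(\On)$.
\begin{itemize}
\item The node has an $e$-arc for exactly one transition $e$.
\item For each $g$, it satisfies ${\le}1\,\val_g\AND\exists\val_g.\On\AND\NOT\exists\val_g.\Inf$.
Its $\val_g$-arc leads to $o$ if and only if $e$ requires counter $g$ to be zero.
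\item No $\nxt$-successor has an arc for a transition whose source differs from the target of $e$.
\item If the node is $o$, then the source of $e$ is the initial state and both $\val_g$-arcs lead
to $o$.
\end{itemize}
These conjuncts need only auxiliary labels defined by $\{o\}$ and by $\exists e.\Any$. They do not
negate $\On$, so the schema stays stratified. The description of the ruler,
property~\eqref{eq:ruler} and the proof that we have a guard remain valid.

Let $c_t$ and $c_{t+1}$ be ruler nodes with $\val_g$-arcs to $c_v$ and $c_{v'}$, and let the
transition at $c_t$ add $\delta$ to $g$. If $v'>v+\delta$, the first new word gives
$c_v\leadsto c_{v'-1-\delta}$. If $v'<v+\delta$, the second gives
$c_{v'}\leadsto c_{v-1+\delta}$. Both contradict~\eqref{eq:ruler}, so $v'=v+\delta$. By induction,
$c_0,\dots,c_\ell$ describe the first $\ell+1$ steps of $M$. All heights are therefore smaller
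than $T$.

Conversely, let $2\le K<T$. In the tower used for Theorem~\ref{thm:sep}, record the first $K+1$
steps of $M$ on $c_0,\dots,c_K$, with all $e$-arcs leading to $o$. This is possible because after
$t$ steps the counters are at most $t$. All the new conjuncts hold, and every $\leadsto$-step from
$c_i$ still leads to $c_{i-1}$. So the guard accepts height $K$.

The completion is computable from $M$. Its property sets are finite or cofinite, and its only value
description is $\{o\}$. By Lemma~\ref{lem:guard} it is total, it is expressed by a stratified schema
exactly when $T$ is finite, and it then needs at least $T-2$ strata. A decision procedure, or a
computable bound on the strata, would thus decide whether $M$ halts. \qed
\end{proof}

\section{Stratifying One-Way Schemas}
\label{sec:upper}

In this section $\sch=(\Labels,\ddef)$ is a total one-way schema with $n$ labels. Following
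Rabin~\cite{Rabin}, we describe the semantics by an automaton, and approximate its acceptance
condition by a bounded number of fixed points. If the approximation were wrong on some graph, we
could assemble another graph with an undefined association.

Assembling graphs requires copying nodes, which value descriptions can forbid. Put two possible
nodes in the same \emph{class} if they are of the same kind (\textsc{iri}, literal or blank) and
belong to the same value descriptions of $\sch$. Let $C$ be the union of the finite classes of
\textsc{iri}s, and let $D=n|C|$. A node is \emph{free} if it is neither a literal nor in $C$. Thus
$C$ is finite, and the class of a free node is infinite. Our bound will not depend on $|C|$.

\subsection{Certificates and Runs}

A \emph{certificate} on a graph consists of typings $P$ and $Z$ and a function
$\rk\colon Z\to\mathbb{N}$ with the two properties below, where a bar denotes complement.
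\begin{description}
\item[(C1)] $P\subseteq F(P,\overline{Z})$.
\item[(C2)] Every $\zeta\in Z$ is outside
$F\big(\overline{\{\zeta'\in Z\mid\rk(\zeta')<\rk(\zeta)\}},P\big)$.
\end{description}

\begin{lemma}
\label{lem:cert}
Every certificate satisfies $P\subseteq\Poss$ and $Z\cap\Sure=\emptyset$. There is a certificate
with $P=\Poss$ and $Z=\overline{\Sure}$.
\end{lemma}
\begin{proof}
By (C2) and induction on the rank, $\Gamma(P)\subseteq\overline Z$. By (C1),
$P\subseteq\Gamma(\overline Z)\subseteq\Gamma(\Gamma(P))$. Hence $P\subseteq\Poss$, and
$\Sure=\Gamma(\Poss)\subseteq\Gamma(P)\subseteq\overline Z$. For the second statement, compute
$\Sure$ by iterating $F(\cdot,\Poss)$ from the full typing, and rank each association by the round
in which it is removed. \qed
\end{proof}

A \emph{state} is a tuple $q=(P;Z^0,\dots,Z^{D+1})$ of sets of labels with
$Z^0\subseteq\dots\subseteq Z^{D+1}$. The sets $P$ and $Z^{D+1}$ describe a certificate at one
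node. The set $Z^D$ holds the labels whose refutation is currently being checked for termination.
The lower sets serve to exclude circular refutations through $C$.

A state is \emph{final} if $Z^D=\emptyset$, and \emph{plain} if $Z^h=\emptyset$ for all $h<D$.
There are $4^n$ final states and $6^n$ plain states, and final states are plain. If $q$ is final,
let $q^\circ$ be $q$ with $Z^D$ replaced by $Z^{D+1}$. Otherwise let $q^\circ=q$.

Let $q^\circ=(P;Z^0,\dots,Z^{D+1})$. A \emph{move} from $q$ at a node $u$ assigns a state
$q_t=(P_t;Z^0_t,\dots,Z^{D+1}_t)$ to each triple $t$ with subject $u$, subject to three conditions.
\begin{description}
\item[(M1)] For $L\in P$, the node $u$ satisfies $\ddef(L)$ when each $t$ carries the labels $P_t$
in non-negated triple expressions and $\overline{Z^{D+1}_t}$ in negated ones.
\item[(M2)] For $h\le D+1$ and $L\in Z^h$, the node $u$ does not satisfy $\ddef(L)$ when each $t$
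carries $\overline{Z^h_t}$ in non-negated triple expressions and $P_t$ in negated ones.
\item[(M3)] If $q$ is plain, then every $q_t$ is plain.
\end{description}

A \emph{boundary} $\beta$ consists of sets $P_\beta,Z_\beta\subseteq C\times\Labels$ and a function
$\pos_\beta\colon Z_\beta\to\{0,\dots,D-1\}$. Under $\beta$, a node $c\in C$ \emph{admits} the state
$(P;Z^0,\dots,Z^{D+1})$ if $P\subseteq P_\beta(c)$ and, for all $h$ and all $L\in Z^h$, we have
$(c,L)\in Z_\beta$ and $\pos_\beta(c,L)<h$. The \emph{start state} $q^\beta_c$ has components
$P_\beta(c)$ and $Z^h=\{L\in Z_\beta(c)\mid\pos_\beta(c,L)\le h\}$.

The \emph{unfolding} of a graph at $u$ is the tree of directed paths from $u$, cut at each non-root
vertex that lies over a node of $C$. These vertices are its \emph{$C$-leaves}. A \emph{$\beta$-run}
from $q$ at $u$ labels the unfolding with states so that the root has state $q$, each $C$-leaf admits
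its state, the states of the children of every other vertex form a move from its state, and every
infinite branch contains infinitely many final states.

The next two lemmas go from certificates to runs, and from finitely presented runs back to
certificates.

\begin{lemma}
\label{lem:complete}
Let $(P,Z,\rk)$ be a certificate on a graph. There is a boundary $\beta$, with $P_\beta$ and
$Z_\beta$ the restrictions of $P$ and $Z$ to $C$, such that every node $u$ has a $\beta$-run from a
state $q(u)$ with first component $P(u)$ and last component $Z(u)$. For $u\in C$ this state is
$q^\beta_u$.
\end{lemma}
\begin{proof}
For $\zeta\in Z$, let $\pos(\zeta)\le D$ be the number of elements of $Z_\beta$ of smaller rank. Its
restriction to $Z_\beta$ is less than $D$, and we take it as $\pos_\beta$. Let $q(u)$ have components
$P(u)$ and $Z^h=\{L\in Z(u)\mid\pos(u,L)\le h\}$.

We label the unfolding from the root down. Suppose a vertex over $w$ has state $q$, and let $Z^h$
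denote the components of $q^\circ$. A child over $w'$ gets first component $P(w')$, last component
$Z(w')$, and for $h\le D$ the component
\[
\{L'\in Z(w')\mid\rk(w',L')<\rk(w,L)\text{ for some }L\in Z^h\}.
\]
Then (M1) and (M2) follow from (C1) and (C2) by monotonicity, and (M3) is immediate.

By induction, $L\in Z^h$ implies $\pos(w,L)\le h$ at every vertex. If $w'\in C$ and
$\rk(w',L')<\rk(w,L)$, then $\pos(w',L')<\pos(w,L)$. So the $C$-leaves admit their states. Finally,
along consecutive non-final states the largest rank in $Z^D$ strictly decreases. So final states
recur on every infinite branch. \qed
\end{proof}

\begin{lemma}
\label{lem:sound}
Let $\beta$ be a boundary. Suppose that each non-literal node $u$ of a graph has a state $q_u$, equal
to $q^\beta_u$ if $u\in C$, and a move from $q_u$. For each triple $t$ with object $w$, suppose that
$q_t=q_w$ if $w$ is free, that $w$ admits $q_t$ if $w\in C$, and that there is a move from $q_t$ at
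$w$ if $w$ is a literal. Suppose also that every directed cycle of free nodes contains a node with a
final state.

Then for every non-literal $u$, the first component of $q_u$ is included in $\Poss(u)$, and its last
component is disjoint from $\Sure(u)$.
\end{lemma}
\begin{proof}
For a non-literal $u$, let $P(u)$ and $Z(u)$ be the first and last components of $q_u$. Whether a
literal $w$ satisfies a definition does not depend on any typing. Let $P(w)$ be the labels whose
definitions it satisfies, and $Z(w)$ the others. Every triple $t$ with object $w$ then has
$P_t\subseteq P(w)$ and $Z^{D+1}_t\subseteq Z(w)$, so (M1) gives (C1).

For $(u,L)\in Z$ with $u$ not a literal, let its \emph{level} be the least $h$ such that $L$ is in the
component $Z^h$ of $q_u^\circ$. For this $h$, draw an edge from $(u,L)$ to $(w,L')$ for every triple
$t$ from $u$ to $w$ and every $L'\in Z^h_t$. By (M2), any rank function that decreases along these
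edges satisfies (C2). By Lemma~\ref{lem:cert}, it remains to show that the edges form no cycle.

Associations at literals have no outgoing edges. Along an edge into a non-literal $w$, the level does
not increase. If $w\in C$, it strictly decreases, because $w$ admits $q_t$. If $w$ is free and $q_w$ is
final, it drops from $D+1$ to $D$. Every cycle would contain an edge of one of these two kinds, which
is impossible. \qed
\end{proof}

\subsection{Approximating Runs}

Fix a graph and a boundary $\beta$. For a set $X$ of pairs of a node and a state, let $\Mv(X)$ be the
set of $(u,q)$ for which some move from $q$ at $u$ has $(w,q_t)\in X$ for every triple $t$ from $u$,
where $w$ is the object of $t$. Let
\[
\Pre(X)=\{(c,q)\mid c\in C\text{ admits }q\}\ \cup\ \{(u,q)\in\Mv(X)\mid u\notin C\}.
\]
Let $\Safe_0$ contain all pairs, and define
\begin{align*}
\Reach_i&=\text{the least $X$ with }
X=\{(u,q)\in\Safe_i\mid u\text{ free},\ q\text{ final}\}\cup\Pre(X),\\
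\Safe_{i+1}&=\text{the greatest $X$ with }X=\Reach_i\cap\Pre(X).
\end{align*}
By monotonicity, the sets $\Safe_i$ decrease with $i$.

\begin{lemma}
\label{lem:approx}
If there is a $\beta$-run from $q$ at $u$, then $(u,q)\in\Mv(\Safe_i)$ for all $i$.
\end{lemma}
\begin{proof}
Let $Y$ be the set of pairs that occur at non-root vertices of the run. Then $(u,q)\in\Mv(Y)$ and
$Y\subseteq\Pre(Y)$. Suppose $Y\subseteq\Safe_i$. Take the subtree at a non-root vertex, and cut it at
the first vertices that lie over free nodes and have final states. By K\"onig's lemma the result is
finite, which shows $Y\subseteq\Reach_i$. Hence $Y\subseteq\Safe_{i+1}$. \qed
\end{proof}

Let $\kappa=24^n+1$. Say that a node $u$ is \emph{selected} for a label $L$ if there are a boundary
$\beta$ and a state $q$, with $L$ in its first component, such that the following hold under $\beta$.
\begin{description}
\item[(S1)] $(u,q)\in\Mv(\Safe_\kappa)$, and $q=q^\beta_u$ if $u\in C$.
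\item[(S2)] Every $c$ that occurs in $P_\beta\cup Z_\beta$ is reachable from $u$, possibly by the empty
path, and $(c,q^\beta_c)\in\Mv(\Safe_\kappa)$.
\end{description}

\begin{proposition}
\label{prop:selected}
In every graph $\graph$, a node $u$ is selected for $L$ if and only if $(u,L)\in\Sure$.
\end{proposition}
\begin{proof}
Suppose $(u,L)\in\Sure$. Restrict the certificate of Lemma~\ref{lem:cert} to the nodes reachable from
$u$. As the schema is one-way, the result is still a certificate. Lemmas~\ref{lem:complete}
and~\ref{lem:approx} show that $u$ is selected.

Conversely, suppose that $\beta$ and $q$ select $u$ but $(u,L)\notin\Sure$. Then $u$ has an outgoing
triple, since otherwise (M1) would make $\ddef(L)$ true at $u$ under all typings. Apply
Lemma~\ref{lem:complete} to the whole certificate of Lemma~\ref{lem:cert}. It gives a boundary $\beta'$
and, at each node $w$, a $\beta'$-run from a state $q'(w)$. The label $L$ is in the last component of
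$q'(u)$. From now on $\Safe_i$ and $\Reach_i$ refer to $\beta$.

Let $\Omega_i$ be the set of pairs $(p,p')$ of a final and a plain state with the following property:
\emph{some} graph has a free node $w$ with $(w,p)\in\Safe_i$ and with a $\beta'$-run from $p'$ at $w$.
These sets decrease with $i$ and have at most $4^n\cdot6^n$ elements. Fix $i<\kappa$ with
$\Omega_i=\Omega_{i+1}$.

\smallskip\noindent\emph{Tiles.}
A \emph{tile} is a finite initial subtree of an unfolding of some graph, labelled with pairs of states,
in which each vertex is of one of three kinds.
\begin{itemize}
\item At an \emph{inner} vertex all children are present, and their labels form a move in each
coordinate. The root is inner, and so is every vertex over a literal.
\item A \emph{$C$-leaf} admits its first state under $\beta$ and its second under $\beta'$.
\item An \emph{open leaf} lies over a free node and has its label in $\Omega_i$. Some non-root vertex on
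the path to it, possibly the leaf itself, has a final second state.
\end{itemize}
We claim that if $(w,p)\in\Mv(\Safe_{i+1})$ and there is a $\beta'$-run from $p'$ at $w$, then there is a
tile whose root lies over $w$ and has label $(p,p')$.

Take the second coordinates from the run. For the first coordinates, start with a move into
$\Safe_{i+1}$. As $\Safe_{i+1}\subseteq\Pre(\Safe_{i+1})$, we can keep making moves within $\Safe_{i+1}$.
We do so on each branch until it ends or meets a non-root vertex with a final second state. By K\"onig's
lemma this produces a finite tree. At the vertices so met we use $\Safe_{i+1}\subseteq\Reach_i$, and
continue along a finite derivation of membership in this least fixed point. The derivation stops at
$C$-leaves, at inner vertices without children, or at free nodes with final states in $\Safe_i$. In the
last case the second state is plain by (M3), and the rest of the run shows that the label is in
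$\Omega_i$. This proves the claim.

\smallskip\noindent\emph{Choice of tiles.}
Recall that $\Safe_\kappa\subseteq\Safe_{i+1}$. For each $c\in C$ that is a node of $\graph$, choose a
tile with root over $c$ and label $(q^\beta_c,q^{\beta'}_c)$. If $c$ occurs in $P_\beta\cup Z_\beta$, the
claim applies by (S2). Otherwise all components of $q^\beta_c$ are empty, the constant labelling with this
state is a run, and the claim applies by Lemma~\ref{lem:approx}.

If $u$ is free, use (S1) to choose also a tile with root over $u$ and label $(q,q'(u))$. If $u\in C$, we
already have such a tile.

Finally, each $\pi=(p,p')\in\Omega_i$ also belongs to $\Omega_{i+1}$. A witness $w$ for this is free, so
$(w,p)\in\Safe_{i+1}$ implies $(w,p)\in\Mv(\Safe_{i+1})$. Choose a tile $T_\pi$ with root over $w$ and
label $\pi$.

\smallskip\noindent\emph{Assembly.}
We turn these finitely many tiles into a graph $\graph^*$. A vertex over a literal or over a node of $C$
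becomes that node itself. An inner vertex over a free node becomes a fresh node of the same class. Tile
edges become triples with their original properties. An open leaf with label $\pi$ becomes a fresh node in
the class of the root of $T_\pi$. It receives a copy of each triple that leaves this root in $\graph^*$,
with the same property and object. Nodes that occur in no triple are discarded.

Distinct edges from a vertex give distinct triples. A node of $C$ gets outgoing triples only from its own
tile. If it has no tile, it is not a node of $\graph$, so both its start states have only empty components
and impose no condition. Moves do not depend on the classes of objects. Hence all the moves of the tiles are
moves in $\graph^*$, where an open leaf uses the moves of the root it copies.

A cycle of free nodes in $\graph^*$ must contain an open leaf, whose first state is final. From there it
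descends through a tile to an open leaf, and so meets a final second state. Thus Lemma~\ref{lem:sound}
applies to each coordinate. At the node coming from the root of the tile chosen for $u$, the first
coordinate puts $L$ in $\Poss$, and the second keeps it out of $\Sure$. This contradicts the totality of
$\sch$. \qed
\end{proof}

\subsection{Back to Shapes Schemas}

It remains to define the selected nodes by a stratified schema. We use two classical facts. The sets of
vectors of natural numbers definable in Presburger arithmetic are exactly the semilinear sets, that is, the
finite unions of sets $\vec b+\mathbb{N}\vec p_1+\dots+\mathbb{N}\vec p_r$~\cite{GS}. The vectors of letter
counts of a regular language form a semilinear set~\cite{Parikh}. The link between ShEx and Presburger
arithmetic is already used in~\cite{ICDT}.

Let $\sch'$ be a stratified one-way schema with set of labels $\Lambda$, and let $\mathcal X$ be a finite set
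of variables denoting sets of nodes. The \emph{profile} of a node is the pair $(A,B)$, where $A$ is its set of
labels under $\sch'$ and $B$ is the set of variables that contain it. Fix a finite partition of the possible
nodes into value descriptions $\alpha$, and a finite partition of $\IRI$ into property sets $\Pi$.

A \emph{Presburger condition} gives a Presburger-definable set of vectors for each $\alpha$ and each
$A\subseteq\Lambda$. A node in $\alpha$ with labels $A$ satisfies the condition if this set contains the vector
that counts its outgoing triples by property set and by profile of the object. The condition is
\emph{monotone} if its sets of vectors are closed under enlarging the set $B$ of one counted triple.

\begin{lemma}
\label{lem:define}
Let $\sch'$ have $k$ strata, and let $\varphi_X$ be a monotone Presburger condition for each
$X\in\mathcal X$. Some one-way extension of $\sch'$ with $k+1$ strata has labels for the sets in the greatest
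solution of the equations $X=\{u\mid u\text{ satisfies }\varphi_X\}$. The same holds for the complements of the
sets in the least solution.
\end{lemma}
\begin{proof}
Introduce a label $[A,B]$ for each profile. Represent a vector $\vec v$ by the each-of expression
$E_{\vec v}$ in which each pattern $\Pi@[A',B']$ occurs as often as $\vec v$ prescribes, using
$\mathsf{EMPTY}$ for the zero vector. Represent $\vec b+\mathbb{N}\vec p_1+\dots+\mathbb{N}\vec p_r$ by
$E_{\vec b};E_{\vec p_1}[0;*];\dots;E_{\vec p_r}[0;*]$, and unions by the operator $\mid$. A node satisfies the
resulting expression exactly when one can pick, for each of its triples, a label $[A',B']$ of the object so that
the vector of counts is in the represented set.

Let $E_{\alpha,A,B}$ represent the intersection, over $X\in B$, of the sets that $\varphi_X$ gives for $\alpha$
and $A$. Put
\[
[A,B]\ \to\ \bigwedge_{L\in A}\ddef(L)\ \AND\bigwedge_{L\in\Lambda\smallsetminus A}\NOT\ddef(L)\ \AND\
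\bigvee_\alpha(\alpha\AND E_{\alpha,A,B}).
\]
Disjuncts with an empty intersection are omitted, and an empty disjunction is the empty value description. Only
labels of $\Lambda$ are negated, so all the new labels fit on stratum $k+1$. By (T1), a node with label $[A,B]$ has
exactly the labels $A$ under $\sch'$.

Consider the greatest solution. Give $[A,B]$ to every node whose profile in this solution is $(A,B'')$ with
$B\subseteq B''$. This extends the typing of $\sch'$ correctly, as we see by picking the actual profile of each
object.

Conversely, interpret each $X$ as the set of nodes that have some label $[A,B]$ with $X\in B$. The labels picked in a
match can then only understate the sets $B$ of the objects. By monotonicity, every node of $X$ satisfies $\varphi_X$.
So this interpretation is included in the greatest solution.

It follows that a further label defined by $\bigvee_A\ddef([A,\{X\}])$ holds exactly on the set $X$ of the greatest
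solution. Finally, the complements of the least solution form the greatest solution of the dual system, in which
conditions and variables are both complemented. The dual conditions are again monotone Presburger conditions. \qed
\end{proof}

\begin{theorem}
\label{thm:upper}
Every total one-way schema with $n$ labels is expressed by a stratified one-way schema with at most
$2\cdot24^n+4$ strata.
\end{theorem}
\begin{proof}
Partition the possible nodes into their classes, with each element of $C$ on its own. Partition $\IRI$ according to
membership in the property sets of $\sch$.

A set of triples matches a triple expression exactly when each triple can be assigned to a pattern that it matches, so
that the pattern counts are those of a word of the expression, read as a regular expression. This is a Presburger
property of the numbers of triples with each property set and label set.

Use one variable for each boundary and each state. Then membership of $(u,q)$ in $\Mv(X)$ is a monotone Presburger
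condition: quantify over the numbers of triples of each property set and profile that receive each state, and impose
(M1)--(M3). The same follows for $\Pre(X)$. Conditions may use earlier labels positively or negatively, so a label for
the complement of a set serves as well as a label for the set.

Starting from the empty schema, Lemma~\ref{lem:define} now defines
\[
\Reach_0,\ \Safe_1,\ \dots,\ \Reach_{\kappa-1},\ \Safe_\kappa
\]
with one stratum each, for all boundaries at once. The reachability requirements in (S2), for all $\beta$ and $c$, form
one more least solution. Being selected for a label is then a Presburger condition without variables, and takes a last
stratum. This makes $2\kappa+2=2\cdot24^n+4$ strata, and Prop.~\ref{prop:selected} concludes. \qed
\end{proof}

\section{Conclusion}

For the language of~\cite{BLP}, admitting all schemas with a two-valued well-founded semantics adds no expressive
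power. It can however replace $2^{\Theta(n)}$ strata by $n$ labels, and no more than that. With inverse properties the
same relaxation is strictly more expressive, and one cannot decide when it is needed.

Several questions remain. The base of the exponential lies between $2$ and $24$, and we have not bounded the size of the
stratified schema in Theorem~\ref{thm:upper}. Our separating schema uses the named node $o$ and the constraint
${\le}1\,\nxt$ in addition to inverse properties. We have not determined whether a separation is possible without one of
these two features.

\end{document}
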